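\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tF}{{\rm F}}
\newcommand{\LS}{\mathcal{L}_{\rm S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Noise and Norm Determine the Depth Learned with\\ Self-Adaptive Weighted Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what the self-adaptive weighted penalty model of Liu, Gu and Ng learns from noisy labels. Consider a ReLU network of depth $L$ whose Frobenius norms have product at most $P$, and let $\lambda$ be the noise variance divided by $L$. We prove that if $\lambda\to\infty$ and $\lambda^{k/2}\ll P\ll\lambda^{(k+1)/2}$, then near-minimizers behave as networks with $k$ hidden layers, for any $L>k$. They agree asymptotically with an affine readout of their own $k$-th hidden layer, and they fit as well as every $k$-hidden-layer network with one neuron fewer per layer. Least squares has no such limitation. At any fixed noise level, if the target needs $k$ hidden layers, the penalized loss has no minimizer, and the cost of the bound $P$ is of exact order $P^{-2/k}$. For $k=1$ we find the sharp constant. We also derive lower bounds for the norms needed on random samples and for the convergence rate of the alternating direction algorithm.
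\end{abstract}

\section{Introduction}

A basic task in supervised learning is the least squares problem
\begin{equation}\label{ls}
\min_\theta\ \cL:=\E\,|\phi(x;\theta)-y|^2,
\end{equation}
where $\phi$ is a fully connected neural network and $\E$ is the average over a dataset or a data distribution. One way to handle the nested structure of $\phi$ is to give each layer its own auxiliary variable and to penalize the mismatch between neighboring layers \cite{CW,Taylor}. The penalized loss can then be minimized one block at a time.

With constant penalty weights, a small penalized loss does not force a small $\cL$. Liu, Gu and Ng \cite{LGN} repair this by multiplying each penalty by the squared Frobenius norms of all later weight matrices. For the ReLU activation and unit penalty parameters, the loss $\LS$ of their self-adaptive weighted penalty model (SAPM) satisfies
\begin{equation}\label{known}
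\cL/L\ \le\ \inf_a\LS\ \le\ \cL,
\end{equation}
where $a$ collects the auxiliary variables. Consistency estimates of this kind have since been obtained for further differential equations \cite{LySep} and for the cross-entropy loss \cite{LNG}.

However, \eqref{known} says little when the labels are noisy. If the noise variance is $s^2$, the best guarantee it can give is $\cL\le Ls^2$, which even the zero function may satisfy. Moreover, a network can now lower $\LS$ without improving its fit, by moving toward equality on the left of \eqref{known}. The reward for doing so is proportional to the noise variance. We therefore ask which networks come close to equality in \eqref{known}, and which functions SAPM learns as a result.

The closest earlier work concerns constant penalty weights. Zach and Estellers \cite{ZE} argue from stationarity conditions, and observe numerically, that lifted networks tend to behave linearly. For linear networks, Innocenti et al.\ \cite{Inn} show that eliminating the auxiliary variables leaves a rescaled mean squared error. In a separate line of work, a network whose output is large relative to its Frobenius norms is shown to have nearly rank-one layers \cite{GRS,TVS}. This is used in \cite{GRS} to approximate a deep network by a shallower one followed by a univariate function. Bantzis, Simon and Jacot \cite{BSJ} prove that optimal escape directions from the origin are nearly rank-one and nearly linear in their deep layers, at a rate polynomial in the layer index. We also use near rank-one structure. None of these results determines how many nonlinear layers a penalty model uses.

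This work shows that for SAPM this number is set by the noise and by the product $P$ of the Frobenius norms. Near equality in \eqref{known}, almost all of each weight matrix is spent on one linear channel, which carries the residual. Everything else is damped by a small factor $\delta$ in each layer, so the use of $k$ hidden layers requires $P\gtrsim\delta^{-k}$. We prove this by a truncation inequality with absolute constants, and we match it by a construction. To our knowledge, these are the first results on the near-minimizers of SAPM for noisy regression that go beyond \eqref{known}.

\subsection{Contributions}
Write $\lambda=s^2/L$ in the case of unit penalty parameters. Our results are the following.
\begin{itemize}
\item If the consistency estimate is nearly an equality on a set of samples, then on that set the network is close to an affine readout of its $k$-th hidden layer. The constants are independent of the depth, width and dimension (Theorem \ref{thm:trunc}).
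\item For large $\lambda$, SAPM gains one hidden layer each time $P$ is multiplied by $\sqrt\lambda$ (Theorem \ref{thm:stair}). This holds for every square integrable target.
\item For a target that needs $k$ hidden layers, the scaled optimality gap under the bound $P$ is of order $\min\{1,\lambda P^{-2/k}\}$, uniformly in the depth and the noise level (Theorem \ref{thm:rate}). For $k=1$ the leading constant is the square of a weighted variation seminorm (Theorem \ref{thm:const}).
\item On $N$ random samples, near-minimizers satisfy $P\gtrsim(N/\log N)^{k/2}$ (Theorem \ref{thm:sample}). On data with repeated measurements, the algorithm of \cite{LGN} cannot have gap $o(1/j)$ after $j$ iterations (Theorem \ref{thm:alg}).
\end{itemize}
Table \ref{tab} compares the two models.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
 & Least squares & SAPM\\\midrule
A minimizer exists & yes & no\\
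Optimality gap for large $P$ & $0$ & $\asymp P^{-2/k}$\\
Threshold in $P$ for recovery as $\lambda\to\infty$ & $O(1)$ & $\lambda^{k/2}$\\\bottomrule
\end{tabular}
\caption{\em Noisy regression with a target that needs $k$ hidden layers.}\label{tab}
\end{table}

\subsection{Organization}
Section \ref{sec:defect} studies networks for which the consistency estimate is nearly an equality, with no statistical assumption. Section \ref{sec:noise} applies this to noisy regression. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes with the remaining questions.

\section{Networks with a Small Consistency Defect}\label{sec:defect}
In this section, we first construct networks that nearly attain the consistency constant. We then show that the norms used in the construction are necessary.

\subsection{The Model and Its Defect}
Let $\sigma(t)=\max\{t,0\}$ and $L,M\ge2$. A network of depth $L$ and width $M$ is given by
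\[
z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1},\qquad \phi(x;\theta)=z_L,
\]
where $x\in\R^d$, $z_1,\dots,z_{L-1}\in\R^M$ and $z_L\in\R$. We denote by $\cF_{k,m}$ the functions computed with $k$ hidden layers of width $m$. Thus $\phi\in\cF_{L-1,M}$, and $\cF_{0,m}$ consists of the affine functions.

A sample is a point of a probability space with measure $\mu$. It carries a feature vector $x$ with Euclidean norm $\|x\|\le1$ and a label $y$, where $\E y^2<\infty$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The auxiliary variables $a_1,\dots,a_{L-1}\in\R^M$ are measurable functions of the sample. Put $a_L=y$ and
\[
e_1=a_1-W_1x-b_1,\qquad e_l=a_l-W_l\sigma(a_{l-1})-b_l\quad(2\le l\le L),\qquad \omega_l=\prod_{j=l+1}^L\|W_j\|_\tF^2 .
\]
For a penalty parameter $\beta>0$, the SAPM loss is
\begin{equation}\label{sapm}
\LS=\E\,\ell,\qquad \ell:=|e_L|^2+\beta\sum_{l=1}^{L-1}\omega_l\|e_l\|^2 .
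\end{equation}
When $\mu$ is uniform on a finite dataset, this is the model SAPM-FNN of \cite{LGN} with all $\beta_l=\beta$. We set
\[
K=L-1+\beta,\qquad \Lambda=K/\beta,\qquad r=y-\phi(x;\theta).
\]
For $\beta=1$, the value used in the experiments of \cite{LGN}, we have $K=\Lambda=L$.

Since $\|a_l-z_l\|\le\|W_l\|_\tF\|a_{l-1}-z_{l-1}\|+\|e_l\|$, every sample satisfies
\begin{equation}\label{cons}
|r|\le\sum_{l=1}^L\sqrt{\omega_l}\,\|e_l\|\le\sqrt{\Lambda\ell}.
\end{equation}
This is the argument of \cite[Theorem 1]{LGN}. We call
\[
\Delta:=\Lambda\ell-r^2\ge0
\]
the \emph{defect} of the sample. Finally, we define
\[
P(\theta)=\prod_{l=1}^L\|W_l\|_\tF,\qquad S(P)=\inf\{\LS(\theta,a):P(\theta)\le P\}.
\]
The biases and the auxiliary variables are not constrained.

Multiplying $z_l$ and $a_l$ by a positive constant, for some $l<L$, and adjusting $W_l,b_l,W_{l+1}$ accordingly, changes none of $\phi$, $\ell$ and $P(\theta)$. Hence weight decay on the matrices $W_l$ acts on SAPM only through $P(\theta)$. If $W_2,\dots,W_L\neq0$, we may use the constants $\sqrt{\omega_l}$ to arrange that
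\[
\|W_2\|_\tF=\dots=\|W_L\|_\tF=1,\qquad \|W_1\|_\tF=P(\theta).
\]
We call such a network \emph{normalized}. It has $\omega_l=1$ for all $l$.

\subsection{Attaining the Consistency Constant}
The next lemma carries out the computation for linear networks (cf.\ \cite{Inn}) along a chain of active neurons.

\begin{lemma}\label{lem:chain}
Consider a normalized network and one sample. Suppose that $u_1,\dots,u_L$ are unit vectors with $u_L=1$ and $W_{l+1}u_l=p_lu_{l+1}$, where $p_l>0$. Put $\pi_l=\prod_{j=l}^{L-1}p_j$ and $\Theta=\sum_{l<L}(1-\pi_l^2)$. Suppose also that $\pi_1\ge1/2$, and that $z_{l,i}\ge2|r|$ whenever $l<L$ and $u_{l,i}\ne0$. Then there are auxiliary variables with
\[
\Lambda\ell=\frac{r^2}{1-\Theta/K}.
\]
\end{lemma}

\begin{proof}
Let $K'=K-\Theta=\beta+\sum_{l<L}\pi_l^2$, and take $a_l=z_l+\alpha_lu_l$ with $\alpha_l=r\sum_{j\le l}\pi_j^2/(K'\pi_l)$. Since $p_l\le1$, we have $\pi_l\ge1/2$ and $|\alpha_l|\le2|r|$. Hence $\sigma(a_l)=\sigma(z_l)+\alpha_lu_l$. It follows that $e_l=r\pi_lu_l/K'$ for $l<L$ and $e_L=\beta r/K'$. Therefore $\ell=\beta r^2/K'$.
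\end{proof}

We now reserve one always active neuron in each layer. This device is standard in approximation theory \cite{DDFHP}. Here it carries the residual.

\begin{theorem}\label{thm:upper}
Let $1\le k\le L-1$, and let $\hat f\in\cF_{k,M-1}$ be computed by a network whose Frobenius norms have product $Q>0$. If $P\ge(k+1)^{k/2}Q$, then
\begin{equation}\label{upper}
\Lambda S(P)\le\Big(1+\frac{k(k+1)}{K}\Big(\frac QP\Big)^{2/k}\Big)\,\E|y-\hat f(x)|^2 .
\end{equation}
If $\hat f$ is affine and $P\ge\|\nabla\hat f\|$, then $\Lambda S(P)\le\E|y-\hat f(x)|^2$.
\end{theorem}

\begin{proof}
Normalize the network of $\hat f$, and denote its weights by $V_1,\dots,V_{k+1}$ and its pre-activations by $\hat z_l$. Put $\delta=(Q/P)^{1/k}$, so that $\delta^2\le1/(k+1)$, and define
\[
W_1=\begin{bmatrix}0\\ \delta^{-k}V_1\end{bmatrix},\qquad
W_l=\begin{bmatrix}\sqrt{1-\delta^2}&0\\0&\delta V_l\end{bmatrix}\quad(2\le l\le k).
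\]
Let the first row of $W_{k+1}$ be $[\sqrt{1-\delta^2}\ \ \delta V_{k+1}]$, and let its other rows vanish. For $l>k+1$, let $W_l$ have $(1,1)$ entry equal to one and no other nonzero entry. This network is normalized, and $P(\theta)=P$. Given $T>B:=\sup_{\|x\|\le1}|\hat f(x)|$, choose the biases so that
\[
z_l=(T,\delta^{l-1-k}\hat z_l)\quad(l\le k),\qquad z_l=(T+\hat f(x),0,\dots,0)\quad(k<l<L),\qquad z_L=\hat f(x).
\]

On samples with $2|r|\le T-B$, apply Lemma \ref{lem:chain} with every $u_l$ equal to the first coordinate vector. Here $\pi_l^2=(1-\delta^2)^{k+1-l}$ for $l\le k$, and $\pi_l=1$ otherwise. Thus $\pi_1^2\ge(k/(k+1))^k>1/4$ and $\Theta\le k(k+1)\delta^2/2\le K/2$. We obtain $\Lambda\ell\le(1+k(k+1)\delta^2/K)r^2$. On the other samples take $a_l=z_l$, so that $\ell=r^2$. Their contribution tends to zero as $T\to\infty$, which proves \eqref{upper}.

If $\hat f$ is affine, take $z_l=(T+\hat f(x),0,\dots,0)$ for all $l<L$. The same argument applies with $\Theta=0$.
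\end{proof}

In particular, $\Lambda S(\infty)$ lies between the optimal least squares losses of widths $M$ and $M-1$. But the construction needs a norm product that is exponential in $k$.

\subsection{Truncation of the Network}
We next show that this cost is unavoidable. For a normalized network and one sample, put $h_l=a_l-z_l$. For $l<L$, let $D_l$ be the diagonal matrix with entries
\[
D_{l,i}=\frac{\sigma(a_{l,i})-\sigma(z_{l,i})}{a_{l,i}-z_{l,i}}\in[0,1].
\]
When $a_{l,i}=z_{l,i}$, we let $D_{l,i}$ be $1$ if $z_{l,i}>0$ and $0$ otherwise. We also define
\[
g_L=1,\qquad g_l=D_lW_{l+1}^\top g_{l+1},\qquad o_{l,i}=\|W_{l+1}(:,i)\|,\qquad \rho=\sqrt{\Lambda\ell}.
\]
Note that $\sum_io_{l,i}^2=1$ and $\|g_1\|\le\dots\le\|g_L\|=1$.

\begin{lemma}\label{lem:one}
For a normalized network, every sample satisfies the following.
\begin{enumerate}
\item[(i)] $\ell\,(1-\|g_1\|^2)\le\beta\Delta$.
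\item[(ii)] $\|h_l\|\le\rho$ for all $l$, and $\sum_{l<L}\sum_i(1-D_{l,i}^2)h_{l,i}^2\le2\Delta$.
\item[(iii)] If $D_{l,i}>0$, then $\sigma(-z_{l,i})\le(1-D_{l,i}^2)|h_{l,i}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h_1=e_1$, $h_{l+1}=W_{l+1}D_lh_l+e_{l+1}$ and $h_L=r$. Hence $r=\sum_lg_l\cdot e_l$. By the Cauchy--Schwarz inequality,
\[
r^2\le\ell\Big(1+\beta^{-1}\sum_{l<L}\|g_l\|^2\Big)\le\ell\big(\Lambda-\beta^{-1}(1-\|g_1\|^2)\big),
\]
which is (i). Next, $\|h_{l+1}\|\le\|D_lh_l\|+\|e_{l+1}\|$. Together with \eqref{cons}, this gives $\|h_l\|\le\rho$ and
\[
\sum_{l<L}\big(\|h_l\|-\|D_lh_l\|\big)\le\rho-|r|.
\]
Thus $\sum_{l<L}(\|h_l\|^2-\|D_lh_l\|^2)\le2\rho(\rho-|r|)\le2\Delta$, which is (ii). In (iii) we may assume $z_{l,i}<0$. Then $a_{l,i}>0$ and $-z_{l,i}=(1-D_{l,i})h_{l,i}\le(1-D_{l,i}^2)h_{l,i}$.
\end{proof}

The following fact about products of matrices keeps our constants independent of $L$.

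\begin{lemma}\label{lem:prod}
Let $u_1,\dots,u_L$ be unit vectors. Let $A_1,\dots,A_{L-1}$ be matrices with $\|A_l\|_\tF\le1$ and $\chi_l:=u_{l+1}^\top A_lu_l\ge1-\epsilon_l$. Define $\gamma_L=u_L$ and $\gamma_l=A_l^\top\gamma_{l+1}$. Then
\[
\|A_l-\chi_lu_{l+1}u_l^\top\|_\tF^2\le2\epsilon_l,\qquad \|\gamma_l-u_l\|^2\le6\sum_j\epsilon_j .
\]
\end{lemma}

\begin{proof}
Let $B_l=A_l-\chi_lu_{l+1}u_l^\top$. Then $u_{l+1}^\top B_lu_l=0$ and $\|B_l\|_\tF^2\le1-\chi_l^2\le2\epsilon_l$. Write $\gamma_l=\alpha_lu_l+\gamma_l^\perp$ with $\gamma_l^\perp$ orthogonal to $u_l$, and put $\epsilon_L=0$. Since $\gamma_l=\chi_l\alpha_{l+1}u_l+B_l^\top\gamma_{l+1}$ and $\|\gamma_{l+1}\|\le1$, we have $\|\gamma_l^\perp\|\le\sqrt{2\epsilon_l}$. Therefore
\[
\alpha_l=\chi_l\alpha_{l+1}+(\gamma_{l+1}^\perp)^\top B_lu_l\ge\alpha_{l+1}-\epsilon_l-2\sqrt{\epsilon_l\epsilon_{l+1}}.
\]
Summing gives $\alpha_l\ge1-3\sum_j\epsilon_j$. The claim follows from $\|\gamma_l-u_l\|^2\le2-2\alpha_l$.
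\end{proof}

We call a sample \emph{$\delta$-tight} if $r\neq0$ and $25K\Delta\le\delta^2r^2$. The main estimate of the paper is as follows.

\begin{theorem}\label{thm:trunc}
Let $\theta$ and $a$ be arbitrary, and let $0<\delta\le1/3$. Fix a $\delta$-tight sample, with feature vector $x^0$ and defect $\Delta^0$. For each $0\le k\le L-1$ there is $\psi_k\in\cF_{k,M}$ such that every $\delta$-tight sample satisfies
\begin{equation}\label{trunc}
|\phi(x)-\psi_k(x)|\le2P(\theta)\,\delta^{k+1}+\delta\Big(3|\phi(x)-\phi(x^0)|+\sqrt\Delta+\sqrt{\Delta^0}\Big).
\end{equation}
For $k\ge1$, the function $\psi_k$ is an affine function of the hidden layer $\sigma(z_k)$ of $\phi$.
\end{theorem}

\begin{proof}
If $P(\theta)=0$, then $\phi$ is constant and we take $\psi_k=\phi$. Otherwise we normalize the network. Put $\eta=\delta^2/25$. A tight sample has $\ell>0$ and $\beta\Delta\le\eta r^2/\Lambda\le\eta\ell$, so Lemma \ref{lem:one}(i) gives $\|g_1\|^2\ge1-\eta$. The ratios $p_l=\|g_l\|/\|g_{l+1}\|\in(0,1]$ have product $\|g_1\|$, and $p_l\le\|W_{l+1}D_l\|_\tF$. Hence
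\begin{equation}\label{mass}
\sum_io_{l,i}^2(1-D_{l,i}^2)\le1-p_l^2,\qquad \sum_{l<L}(1-p_l^2)\le-\log(1-\eta)\le2\eta .
\end{equation}

First, we compare a tight sample with the fixed one, whose quantities carry the superscript $0$. Let $\zeta_l=z_l-z_l^0$ and $I_l=\{i:D_{l,i}D^0_{l,i}=0\}$. Define a diagonal matrix $\widetilde D_l$ as follows. For $i\in I_l$, choose $\widetilde D_{l,i}\in[0,1]$ with $\sigma(z_{l,i})-\sigma(z^0_{l,i})=\widetilde D_{l,i}\zeta_{l,i}$. For $i\notin I_l$, let $\widetilde D_{l,i}=1$. With $A_l=W_{l+1}\widetilde D_l$, the identity $\sigma(t)=t+\sigma(-t)$ gives
\begin{equation}\label{rec}
\zeta_{l+1}=A_l\zeta_l+\kappa_l,\qquad \kappa_l=\sum_{i\notin I_l}W_{l+1}(:,i)\big(\sigma(-z_{l,i})-\sigma(-z^0_{l,i})\big).
\end{equation}
By Lemma \ref{lem:one}(ii)--(iii), \eqref{mass} and the Cauchy--Schwarz inequality,
\[
\sum_{l<L}\sum_{i\notin I_l}o_{l,i}\,\sigma(-z_{l,i})\le\sum_{l<L}\sum_io_{l,i}(1-D_{l,i}^2)|h_{l,i}|\le\sqrt{2\eta}\sqrt{2\Delta}.
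\]
The same holds for the fixed sample. Therefore
\begin{equation}\label{kappa}
\kappa:=\sum_{l<L}\|\kappa_l\|\le\tfrac25\,\delta\big(\sqrt\Delta+\sqrt{\Delta^0}\big).
\end{equation}

Next, we apply Lemma \ref{lem:prod} with $u_l=g_l^0/\|g_l^0\|$. These vectors depend only on the fixed sample. For a given $l$, let $w=W_{l+1}^\top u_{l+1}$. Then $|w_i|\le o_{l,i}$ and $D_l^0w=p_l^0u_l$. If $D_{l,i}>0$, then either $D^0_{l,i}=0$ or $\widetilde D_{l,i}=1$. Using \eqref{mass}, we obtain
\[
p_l^0\chi_l=\sum_iw_i^2\widetilde D_{l,i}D^0_{l,i}\ge\sum_{i:\,D_{l,i}>0}w_i^2(D^0_{l,i})^2\ge(p_l^0)^2-(1-p_l^2).
\]
The first sum is nonnegative, so $\chi_l\ge p_l^0\chi_l$. We may thus take $\epsilon_l=(1-(p_l^0)^2)+(1-p_l^2)$, and $\sum_l\epsilon_l\le4\eta$. Lemma \ref{lem:prod} yields
\begin{equation}\label{align}
\|\gamma_l-u_l\|\le\delta,\qquad \|A_l-\chi_lu_{l+1}u_l^\top\|_\tF\le\tfrac35\delta .
\end{equation}

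Finally, we bound $\zeta_l$. Its component along $u_l$ is controlled by the output, and the rest by the preceding layer. Indeed, \eqref{rec} gives $\zeta_L=\gamma_l\cdot\zeta_l+\sum_{j=l}^{L-1}\gamma_{j+1}\cdot\kappa_j$, so
\begin{equation}\label{read}
|\zeta_L-u_l\cdot\zeta_l|\le\delta\|\zeta_l\|+\kappa .
\end{equation}
For $l\ge2$, by \eqref{rec} and \eqref{align}, the component of $\zeta_l$ orthogonal to $u_l$ has norm at most $\frac35\delta\|\zeta_{l-1}\|+\kappa$. Adding the two components leads to
\[
(1-\delta)\|\zeta_l\|\le\tfrac35\delta\|\zeta_{l-1}\|+|\zeta_L|+2\kappa .
\]
Since $\delta\le1/3$, this implies $\|\zeta_l\|\le\delta\|\zeta_{l-1}\|+\frac32(|\zeta_L|+2\kappa)$. Starting from $\|\zeta_1\|\le2P(\theta)$, we get
\[
\|\zeta_l\|\le2P(\theta)\delta^{l-1}+\tfrac94\big(|\zeta_L|+2\kappa\big).
\]
Substituting this into \eqref{read} gives $|\zeta_L-u_l\cdot\zeta_l|\le2P(\theta)\delta^l+\frac94\delta|\zeta_L|+\frac52\kappa$. In view of \eqref{kappa}, the estimate \eqref{trunc} holds with
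\begin{equation}\label{psi}
\psi_k(x)=\phi(x^0)+u_{k+1}\cdot\big(z_{k+1}(x)-z^0_{k+1}\big).\qedhere
\end{equation}
\end{proof}

Theorem \ref{thm:trunc} assumes no optimality or stationarity. In the next section, noise forces most samples to be tight.

\section{Regression with Noisy Labels}\label{sec:noise}
In this section, the labels have the form
\[
y=f(x)+s\,\xi,\qquad f\in L^2(\mu),\quad s>0.
\]
We define
\[
\lambda=\frac{s^2}{K}=\frac{s^2}{L-1+\beta},\qquad H(\theta,a)=\|\phi-f\|_\mu^2+\E\Delta,\qquad H^*(P)=\inf_{P(\theta)\le P}H(\theta,a).
\]
Except in Lemmas \ref{lem:prob} and \ref{lem:sep}, which we also apply to random empirical measures, we assume that
\begin{equation}\label{noise}
\E[\xi\mid x]=0,\qquad \E\xi^2=1,\qquad \xi\ne0\ \text{almost surely}.
\end{equation}
This covers the usual population models. It also covers finite datasets with repeated measurements, where $f(x)$ is the mean label at $x$ and no label equals its mean. Under \eqref{noise},
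\begin{equation}\label{decomp}
\Lambda\LS=s^2+H,
\end{equation}
so minimizing $\LS$ is the same as minimizing $H$.

Throughout, $f$, $M$ and the law of $(x,\xi)$ are fixed. Since $K\ge1$, Theorem \ref{thm:upper} gives
\begin{equation}\label{Hupper}
H^*(P)\le\|f\|_\mu^2,\qquad H^*(P)\le\|\hat f-f\|_\mu^2+k(k+1)\Big(\frac QP\Big)^{2/k}\big(\lambda+\|\hat f-f\|_\mu^2\big).
\end{equation}
The first bound holds for all $P\ge0$, and the second under the hypotheses of \eqref{upper}.

\subsection{Effective Depth}
We begin with a form of Theorem \ref{thm:trunc} in probability.

\begin{lemma}\label{lem:prob}
Let $0<\tau<1/3$ and $t>0$ satisfy $\mu\{|\xi|<2t\}\le\tau$. Suppose that $H(\theta,a)\le\bar H$, where $\bar H>0$, and that
\[
\delta:=\frac5t\sqrt{\frac{\bar H}{\tau\lambda}}\le\frac13 .
\]
Then for each $0\le k\le L-1$ there is $\psi_k\in\cF_{k,M}$, as in Theorem \ref{thm:trunc}, such that outside a set of measure at most $3\tau$,
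\[
|\phi-f|\le\sqrt{\bar H/\tau},\qquad |\phi-\psi_k|\le2P(\theta)\delta^{k+1}+\frac{8\delta}{\sqrt\tau}\big(\|f\|_\mu+\sqrt{\bar H}\big).
\]
\end{lemma}

\begin{proof}
By Markov's inequality, the samples with
\[
|\xi|\ge2t,\qquad (\phi-f)^2+\Delta\le\bar H/\tau,\qquad |f|\le\|f\|_\mu/\sqrt\tau
\]
have measure at least $1-3\tau>0$. On them, $|\phi-f|\le\delta t\sqrt\lambda/5\le ts$, so $|r|\ge ts$. Also $25K\Delta\le25K\bar H/\tau=\delta^2t^2s^2$. Hence they are all $\delta$-tight. Fix one of them and apply Theorem \ref{thm:trunc}.
\end{proof}

We measure the error of $k$-hidden-layer networks by
\[
\cE_{k,m}=\inf_{\psi\in\cF_{k,m}}\|\psi-f\|_\mu^2,\qquad
\underline{\cE}_{k,m}=\sup_{T>0}\ \inf_{\psi\in\cF_{k,m}}\E\min\{(\psi-f)^2,T\}.
\]
The second quantity disregards large errors on sets of vanishing measure. The two coincide when $x$ takes finitely many values.

\begin{theorem}\label{thm:stair}
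Fix $k\ge0$. Consider any sequence of depths $L_n\ge k+1$, penalty parameters $\beta_n$, noise levels $s_n$ and bounds $P_n$, with $\lambda_n\to\infty$. Let $(\theta_n,a_n)$ satisfy $P(\theta_n)\le P_n$ and $H(\theta_n,a_n)-H^*(P_n)\to0$, and write $\phi_n=\phi(\cdot;\theta_n)$.
\begin{enumerate}
\item[(i)] If $P_n/\lambda_n^{k/2}\to\infty$, then $\limsup_n\|\phi_n-f\|_\mu^2\le\cE_{k,M-1}$.
\item[(ii)] If $P_n/\lambda_n^{(k+1)/2}\to0$, then there are $\psi_n\in\cF_{k,M}$ with $\phi_n-\psi_n\to0$ in probability, and $\liminf_n\|\phi_n-f\|_\mu^2\ge\underline{\cE}_{k,M}$. Each $\psi_n$ is an affine readout of the $k$-th hidden layer of $\phi_n$, or of the input if $k=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix $\hat f\in\cF_{k,M-1}$. If $\hat f$ is not affine, we use the second bound in \eqref{Hupper} and $\lambda_nP_n^{-2/k}\to0$. If it is affine, we use the last assertion of Theorem \ref{thm:upper} and $P_n\to\infty$. In both cases $\limsup_nH^*(P_n)\le\|\hat f-f\|_\mu^2$. Since $\|\phi_n-f\|_\mu^2\le H(\theta_n,a_n)$, the claim follows.

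For (ii), the first bound in \eqref{Hupper} shows that $H(\theta_n,a_n)\le\bar H:=\|f\|_\mu^2+1$ for large $n$. Fix $\tau$, and choose $t$ as in Lemma \ref{lem:prob}, which is possible because $\xi\neq0$. Then $\delta=O(\lambda_n^{-1/2})$, so the bound on $|\phi-\psi_k|$ in that lemma tends to zero. Letting $\tau$ tend to zero sufficiently slowly produces $\psi_n$. The function $v\mapsto\min\{v^2,T\}$ is bounded and uniformly continuous. Hence, for every $T$,
\[
\|\phi_n-f\|_\mu^2\ge\E\min\{(\phi_n-f)^2,T\}=\E\min\{(\psi_n-f)^2,T\}+o(1).\qedhere
\]
\end{proof}

Thus, if $P=\lambda^{\alpha/2}$ with $\alpha\in(0,L)$ not an integer, SAPM has the approximation power of $\lfloor\alpha\rfloor$ hidden layers. For $\alpha<1$ it learns an asymptotically affine function, which is a rigorous counterpart for SAPM of the observation in \cite{ZE}. By comparison, the minimizers of $\cL=s^2+\|\phi-f\|_\mu^2$ under the same bound do not depend on $s$.

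We remark that (ii) uses only the boundedness of $H$. It therefore applies to the output of any algorithm that respects the bound $P_n$ and does as well as the zero function does in Theorem \ref{thm:upper}.

\subsection{The Cost of a Norm Bound}
The depth of the target can also be seen at a fixed noise level. For $k\ge1$, we say that $f$ \emph{needs $k$ hidden layers} if $f\in\cF_{k,M-1}$ and, for some $\varepsilon\in(0,1)$,
\begin{equation}\label{sep}
\mu\{|f-\psi|>\varepsilon\}>\varepsilon\qquad\text{for all }\psi\in\cF_{k-1,M}.
\end{equation}
The second condition says that $f$ is not a limit in probability of functions in $\cF_{k-1,M}$. Section \ref{sec:ex} gives such a target for every $k$.

\begin{lemma}\label{lem:sep}
Let $1\le k\le L$. Suppose that \eqref{sep} holds, that $\mu\{|\xi|<2t\}\le\varepsilon/3$ for some $t>0$, and that $\|f\|_\mu\le B$. There is $c>0$, depending only on $k,\varepsilon,t,B$, such that
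\[
H(\theta,a)\ge c\min\{1,\lambda P^{-2/k}\}\qquad\text{whenever }P\ge\max\{1,P(\theta)\}.
\]
\end{lemma}

\begin{proof}
Suppose that $H<\bar H:=c\min\{1,\lambda P^{-2/k}\}$. Put $\tau=\varepsilon/3$ and $\delta_0=5t^{-1}\sqrt{c/\tau}$. The number $\delta$ in Lemma \ref{lem:prob} satisfies $\delta\le\delta_0P^{-1/k}\le\delta_0$. If $\delta_0\le1/3$, then outside a set of measure at most $\varepsilon$,
\[
|f-\psi_{k-1}|\le\sqrt{c/\tau}+2\delta_0^k+8\delta_0(B+\sqrt c)/\sqrt\tau .
\]
For small $c$ the right side is at most $\varepsilon$, contradicting \eqref{sep}.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose $f$ needs $k$ hidden layers. There are $c,C>0$ such that, for all $L\ge k+1$, $\beta>0$, $s>0$ and $P\ge C$,
\begin{equation}\label{rate}
c\min\Big\{1,\frac{s^2P^{-2/k}}{L-1+\beta}\Big\}\le\Lambda S(P)-s^2\le C\min\Big\{1,\frac{s^2P^{-2/k}}{L-1+\beta}\Big\}.
\end{equation}
In particular, $\inf\LS=s^2/\Lambda$, and this infimum is not attained.
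\end{theorem}

\begin{proof}
By \eqref{decomp}, the middle term equals $H^*(P)$. The upper bound follows from \eqref{Hupper} with $\hat f=f$, and the lower bound from Lemma \ref{lem:sep}.
\end{proof}

Least squares problems for neural networks can also fail to have a minimizer \cite{LMQ}. The cause here is different, because \eqref{ls} is solved exactly by $\phi=f$.

\subsection{The Sharp Constant for One Hidden Layer}
Suppose that $x$ has a density that is positive on an open subset $\Omega$ of the unit ball and vanishes elsewhere. Let
\begin{equation}\label{teacher}
f(x)=v_0\cdot x+t_0+\sum_{j=1}^m\alpha_j\sigma(v_j\cdot x+t_j),\qquad 1\le m\le M-1.
\end{equation}
For $j\ge1$, we assume that $\alpha_j\ne0$, that $\|v_j\|=1$, and that the hyperplanes $\mathcal H_j=\{v_j\cdot x+t_j=0\}$ are distinct and meet $\Omega$. Define
\[
q_j=\min\big\{\E[\xi^2;\,v_j\cdot x+t_j<0],\ \E[\xi^2;\,v_j\cdot x+t_j>0]\big\}>0,\qquad R=\sum_{j=1}^m|\alpha_j|\sqrt{q_j}.
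\]

\begin{theorem}\label{thm:const}
For the target \eqref{teacher} and any fixed $L\ge2$, $\beta>0$ and $s>0$,
\[
\lim_{P\to\infty}P^2\big(\Lambda S(P)-s^2\big)=\lambda R^2 .
\]
\end{theorem}

\begin{proof}
We first prove the upper bound. Replacing $(v_j,t_j)$ by $(-v_j,-t_j)$ changes only the affine part of \eqref{teacher}. So we may assume that $q_j$ is attained on the side $v_j\cdot x+t_j<0$. For large $P$ and $1\le j\le m$, put
\[
\nu_j=(P-1)\big(|\alpha_j|\sqrt{q_j}/R\big)^{1/2},\qquad w_j=\alpha_j/\nu_j,\qquad w_0=\Big(1-\sum_{j\ge1}w_j^2\Big)^{1/2}.
\]
Number the first-layer neurons from zero. Let $z_{1,0}=T+v_0\cdot x/w_0$ and $z_{1,j}=\nu_j(v_j\cdot x+t_j)$, and give any other neurons zero weights. Let $w$ be the first and only nonzero row of $W_2$. Complete the network as in Theorem \ref{thm:upper}, so that $\phi=f$. It is normalized, and $P(\theta)^2=(P-1)^2+\|v_0\|^2/w_0^2\le P^2$.

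For a given sample, let $w'$ be obtained from $w$ by setting to zero the entries $j\ge1$ with $z_{1,j}<2|r|$. Apply Lemma \ref{lem:chain} with $u_1=w'/\|w'\|$ and with first coordinate vectors in the later layers. Then $\Theta=1-\|w'\|^2=O(P^{-2})$, uniformly over the samples. Letting $T\to\infty$ as before, we obtain
\[
H^*(P)\le\big(1+O(P^{-2})\big)\,\lambda\sum_{j\ge1}w_j^2\,\E\big[\xi^2;\ \nu_j(v_j\cdot x+t_j)<2s|\xi|\big].
\]
The expectations tend to $q_j$, and $\sum_{j\ge1}w_j^2q_j=R^2/(P-1)^2$. Hence $\limsup P^2H^*(P)\le\lambda R^2$.

For the lower bound, take $P_n\to\infty$ and $(\theta_n,a_n)$ with $P(\theta_n)\le P_n$ such that $H_n=H(\theta_n,a_n)$ satisfies $P_n^2H_n\to\liminf P^2H^*(P)$. Then $H_n=O(P_n^{-2})$. In particular $\phi_n$ is eventually nonconstant, and we normalize its network. We omit the index $n$ from the parameters and write $o_i=o_{1,i}$.

Apply Lemma \ref{lem:prob} with $k=1$. For fixed $\tau$ we have $\delta=O(P_n^{-1})$, so $P_n\delta^2\to0$. By \eqref{psi}, letting $\tau\to0$ slowly gives functions
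\[
\psi_n=\text{const}+\sum_iw_i\sigma(z_{1,i}),\qquad |w_i|\le o_i,
\]
that converge to $f$ in probability. Let $\nu_i=\|W_1(i,:)\|$. After passing to a subsequence and discarding neurons whose row vanishes, we write $z_{1,i}=\nu_i(\hat v_i\cdot x+\hat t_i)$ with $\|\hat v_i\|=1$. We may assume that $\hat v_i$ converges, and that $\hat t_i$ and $\nu_i$ converge in the extended reals. We may also assume that $\psi_n\to f$, $r\to s\xi$ and $\rho\to s|\xi|$ almost surely. Let $C_j$ be the set of neurons whose hyperplanes converge to $\mathcal H_j$. These sets are disjoint.

Choose a closed ball in $\Omega$, centered on $\mathcal H_j$, that meets no other hyperplane of $f$ and no limit hyperplane other than $\mathcal H_j$. Inside it, choose two closed balls lying strictly on opposite sides of $\mathcal H_j$. For large $n$, the function $\psi_n$ is affine on each of the two balls, so its gradients there converge to those of $f$. Only neurons in $C_j$ change sign between the two balls. Comparing the two gradients gives
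\begin{equation}\label{jump}
\liminf_n\sum_{i\in C_j}o_i\nu_i\ge|\alpha_j|.
\end{equation}

On the other hand, Lemma \ref{lem:one}(i) and $\|g_1\|\le\|W_2D_1\|_\tF$ imply $K\Delta\ge r^2\sum_io_i^2(1-D_{1,i}^2)$. Parts (ii) and (iii) of that lemma give $1-D_{1,i}^2\ge\min\{1,\sigma(-z_{1,i})/\rho\}$ whenever $r\ne0$. Therefore
\begin{equation}\label{Gamma}
KH_n\ge\sum_io_i^2\,\Gamma_i,\qquad \Gamma_i:=\E\big[r^2\min\{1,\sigma(-z_{1,i})/\rho\};\ r\ne0\big].
\end{equation}
Let $i\in C_j$. If $\nu_i\to0$, then $o_i\nu_i\to0$. If $\nu_i$ has a finite positive limit, then Fatou's lemma gives $\liminf\Gamma_i>0$, so $o_i\to0$ by \eqref{Gamma}, and again $o_i\nu_i\to0$. Thus only neurons with $\nu_i\to\infty$ contribute to \eqref{jump}. For these, Fatou's lemma gives $\liminf\Gamma_i\ge s^2q_j$. Since $\sum_i\nu_i^2\le P_n^2$, the Cauchy--Schwarz inequality yields
\[
\lim_nP_n\sqrt{KH_n}\ge\liminf_n\sum_io_i\nu_i\sqrt{\Gamma_i}\ge sR.\qedhere
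\]
\end{proof}

The quantity $R$ is a weighted variation seminorm of $f$. Seminorms of this type, with other weights, occur in approximation theory \cite{DNPS} and in the study of stable minima \cite{LQWP}. In SAPM, the weight of a neuron is the square root of the share of the noise variance on the lighter side of its hyperplane.

\subsection{Random Samples}
A dataset with distinct feature vectors does not satisfy \eqref{noise}, and a network may fit part of its noise. Nevertheless the same exponent appears.

\begin{theorem}\label{thm:sample}
Suppose $f$ needs $k$ hidden layers, and fix $L\ge k+1$ and $\beta,s,A>0$. Let $x_1,\dots,x_N$ be independent copies of $x$, and let $y_n=f(x_n)+s\xi_n$ with independent standard Gaussian noise. Let $\LS$ be the loss on this dataset. There is $c>0$ such that, with probability tending to one as $N\to\infty$, every $(\theta,a)$ with
\[
\LS(\theta,a)\le\inf\LS+A\,\frac{\log N}{N}
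\qquad\text{satisfies}\qquad
P(\theta)\ge c\Big(\frac N{\log N}\Big)^{k/2}.
\]
\end{theorem}

\begin{proof}
Let $\mu_N$, $\E_N$ and $H_N$ refer to the empirical measure. Condition on the features. By Lemma \ref{lem:count} in the appendix, the vectors $(\phi(x_n)-f(x_n))_n$ lie in polynomially many subspaces of bounded dimension. By a chi-squared tail bound and a union bound, the projections of $(\xi_n)_n$ on all of them have squared norm $O(\log N)$, with probability tending to one. On this event, for all $\theta$,
\begin{equation}\label{cross}
|\E_N[\xi(\phi-f)]|\le C\sqrt{\log N/N}\ \|\phi-f\|_{\mu_N}.
\end{equation}
Theorem \ref{thm:upper} gives $\Lambda\inf\LS\le s^2\E_N\xi^2$, while
\[
\Lambda\LS=s^2\E_N\xi^2+H_N-2s\,\E_N[\xi(\phi-f)].
\]
So the assumption on $(\theta,a)$ implies $H_N\le\Lambda A\log N/N+2sC\sqrt{H_N\log N/N}$. Hence $H_N=O(\log N/N)$.

By Lemma \ref{lem:count}, the sets $\{|f-\psi|>\varepsilon\}$ with $\psi\in\cF_{k-1,M}$ have a polynomial growth function. By the Vapnik--Chervonenkis theorem \cite{AB}, their empirical measures converge uniformly, in probability, to their true measures. Thus, with probability tending to one, $\mu_N$ satisfies \eqref{sep} with $\varepsilon/2$ in place of $\varepsilon$, and $\mu_N\{|\xi|<2t\}\le\varepsilon/6$ for a fixed small $t$. Also $f$ is bounded on the unit ball. Lemma \ref{lem:sep}, applied to $\mu_N$ with $P=\max\{1,P(\theta)\}$, completes the proof.
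\end{proof}

By \eqref{cross}, the target $f$ itself is within $O(\log N/N)$ of the optimal least squares loss. So least squares reaches this accuracy with bounded weights. Together with \eqref{upper} and $\cL\le\Lambda\LS$, the same fact shows that the order $(N/\log N)^{k/2}$ is sharp when $A$ is large.

\subsection{The Alternating Direction Algorithm}
In each iteration, Algorithm 1 of \cite{LGN} minimizes $\LS$ exactly over every $W_l$ and every $b_l$, once each. It updates the $a_l$ by gradient steps with a line search. Below we use only the exact updates of the $W_l$ and the requirement that no other update increases $\LS$.

\begin{theorem}\label{thm:alg}
Consider a finite dataset that satisfies \eqref{noise} and whose feature vectors span $\R^d$. Suppose that $f\in\cF_{L-1,M-1}$ is not affine on the dataset. For every initialization, the loss $\LS^{(j)}$ after $j$ iterations satisfies
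\[
\limsup_{j\to\infty}\ j\,\big(\LS^{(j)}-\inf\LS\big)>0 .
\]
\end{theorem}

\begin{proof}
Let $H_j$ and $P_j$ be the values of $H$ and $P(\theta)$ after $j$ iterations. By \eqref{Hupper}, we have $\inf H=0$, so $H_j=\Lambda(\LS^{(j)}-\inf\LS)$. Suppose that $jH_j\to0$. Below, $c$ and $C$ denote positive constants independent of $j$.

Affine functions form a closed subspace of the functions on the dataset, so \eqref{sep} holds with $k=1$. By Lemma \ref{lem:sep}, we have $P(\theta)\ge1$ at every stage of all late iterations, and
\begin{equation}\label{grow}
P_j\ge cH_j^{-1/2}\ge c\sqrt j\qquad\text{for large }j.
\end{equation}
Let $\Pi=\omega_1\E\|e_1\|^2$. By \eqref{cons}, $|r|\le\sqrt{\omega_1}\|e_1\|+\sqrt{(\Lambda-1/\beta)\ell}$. Hence
\[
s\le\|r\|_\mu\le\sqrt\Pi+\sqrt{(1-1/K)(s^2+H)},
\]
and so $\Pi\ge c$ at every stage of all late iterations.

Consider a late update from $W_l$ to $W_l^+$. If $l\ge2$, the loss as a function of this block $W$ is a convex quadratic plus $\beta\Pi\|W\|_\tF^2/\|W_l\|_\tF^2$, where $\Pi$ is evaluated before the update. Exact minimization therefore decreases the loss by at least
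\begin{equation}\label{dec}
c\,\|W_l^+-W_l\|_\tF^2/\|W_l\|_\tF^2 .
\end{equation}
If $l=1$, the decrease equals $\beta\omega_1\E\|(W_1^+-W_1)x\|^2$. The features span $\R^d$ and $\omega_1\|W_1\|_\tF^2=P(\theta)^2\ge1$, so this is again at least \eqref{dec}.

Consequently $\log P_{j+1}-\log P_j\le C\sqrt{H_j-H_{j+1}}$. By the Cauchy--Schwarz inequality,
\[
\log P_{2j}-\log P_j\le C\sqrt{jH_j}\to0 .
\]
Thus $\limsup_m m^{-1}\log P_{2^m}\le0$, which contradicts \eqref{grow}.
\end{proof}

\section{Examples}\label{sec:ex}
In this section, we work out two examples analytically. In both, $\xi$ is a standard Gaussian independent of $x$, and $\beta=1$.

\subsection{The Absolute Value}
Let $x$ be uniform on $(-1,1)$ and $f(x)=|x|=2\sigma(x)-x$. Then $q_1=1/2$ and $R^2=2$. For all $L,M\ge2$, Theorem \ref{thm:const} gives
\[
S(P)=\frac{s^2}{L}+\frac{(2+o(1))\,s^2}{L^2P^2}\qquad\text{as }P\to\infty .
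\]

\subsection{Targets of Every Depth}
We use the iterated zigzag functions of Telgarsky \cite{Tel}. Fix $k\ge1$ and $M\ge2k+2$, put $m=M-1$, and let $x$ be uniform on $[0,1]$. The function
\[
Z(x)=m\sigma(x)+2m\sum_{j=1}^{m-1}(-1)^j\sigma(x-j/m)
\]
maps each of $m$ equal subintervals affinely onto $[0,1]$. Its $k$-fold composition $f$ lies in $\cF_{k,M-1}$ and has $m^k$ pieces of equal length, with alternating slopes $\pm m^k$.

Let $\psi\in\cF_{k-1,M}$. Each hidden layer splits an affine piece into at most $M+1$ pieces. So $\psi$ has at most
\[
(M+1)^{k-1}=m^{k-1}(1+2/m)^{k-1}\le e\,m^{k-1}<m^k
\]
pieces. The open intervals of length $m^{-k}$ centered at the $m^k-1$ interior breakpoints of $f$ are disjoint, so $\psi$ is affine on one of them. On one half of that interval, $f-\psi$ has slope of modulus at least $m^k$. Hence $|f-\psi|>1/8$ on a set of measure at least $m^{-k}/4$, and \eqref{sep} holds with $\varepsilon=m^{-k}/8$.

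Thus $f$ needs $k$ hidden layers, and every exponent $2/k$ in \eqref{rate} occurs. Moreover, $\cE_{k,M-1}=0$ and $\underline{\cE}_{k-1,M}\ge\varepsilon^3$. Let $s/\sqrt L\to\infty$ with $L>k$. By Theorem \ref{thm:stair}, the error of SAPM tends to zero if $P\gg(s/\sqrt L)^k$, and it stays bounded away from zero if $P\ll(s/\sqrt L)^k$. Least squares recovers $f$ exactly under a bound $P$ that is independent of $s$ and $L$.

\section{Conclusion}\label{sec:concl}
This work describes the near-minimizers of SAPM under label noise. Noise rewards networks for which the consistency estimate is nearly an equality, and such networks pay a fixed factor in norm for each hidden layer that they use. Without a norm bound, SAPM fits as well as least squares with one neuron fewer per layer, but its weights diverge for the targets of Theorem \ref{thm:rate}. With a norm bound and strong noise, its effective depth is $\lfloor2\log P/\log\lambda\rfloor$, as long as this is less than $L$.

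Our results concern ReLU networks with scalar output and equal penalty parameters. They do not conflict with the experiments of \cite{LGN}, which use exact labels. Three questions remain open for this model: closing the one-neuron gap in Theorem \ref{thm:stair}, describing the limit when $P\asymp\lambda^{k/2}$, and finding the sharp constant for $k\ge2$. It would also be useful to have an analogue of Theorem \ref{thm:trunc} for smooth activations and for physics-informed networks.

\appendix
\section{Counting Activation Patterns}
The following lemma is a standard counting argument; see \cite{AB} for arguments of this kind.

\begin{lemma}\label{lem:count}
Fix $k$, $M$, $d$, a function $f$ and $\varepsilon>0$. There is $C$ such that the following holds for any $N\ge2$ points $x_1,\dots,x_N$. The vectors $(\psi(x_n))_n$ with $\psi\in\cF_{k,M}$ lie in a union of at most $N^C$ subspaces of dimension at most $C$. Also, at most $N^C$ sets have the form $\{n:|f(x_n)-\psi(x_n)|>\varepsilon\}$.
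\end{lemma}

\begin{proof}
The positivity sets of the vectors in an $m$-dimensional subspace of $\R^N$ have VC dimension at most $m$. By Sauer's lemma there are at most $(N+1)^m$ of them.

View each neuron as the vector of its $N$ pre-activations. The first layer lies in a fixed subspace of dimension at most $d+1$. Suppose a layer lies in a subspace $V$ of dimension $m$. There are at most $(N+1)^{mM}$ choices for the coordinate projections $J_1,\dots,J_M$ on the positivity sets of its neurons. For each choice, the next layer lies in $\operatorname{span}\{\mathbf 1\}+\sum_iJ_iV$, which has dimension at most $mM+1$. Induction proves the first claim.

Each set in the second claim is the union of the positivity sets of the two vectors $\pm(f(x_n)-\psi(x_n))_n-\varepsilon\mathbf 1$. These lie in one of the subspaces above, enlarged by $(f(x_n))_n$ and $\mathbf 1$. The second claim follows after increasing $C$.
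\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CW} Carreira-Perpi\~n\'an, M., Wang, W.: Distributed optimization of deeply nested systems. In: AISTATS, pp.\ 10--19 (2014)

\bibitem{Taylor} Taylor, G., Burmeister, R., Xu, Z., Singh, B., Patel, A., Goldstein, T.: Training neural networks without gradients: A scalable ADMM approach. In: ICML, pp.\ 2722--2731 (2016)

\bibitem{LGN} Liu, Y., Gu, Y., Ng, M.K.: Deep learning optimization using self-adaptive weighted auxiliary variables. arXiv:2504.21501 (2025)

\bibitem{LySep} Liu, Y., Gu, Y.: Layer separation deep learning model with auxiliary variables for partial differential equations. arXiv:2507.12766 (2025)

\bibitem{LNG} Liu, Y., Ng, M.K., Gu, Y.: A layer separation optimization framework for cross-entropy training in deep learning. arXiv:2604.23225 (2026)

\bibitem{ZE} Zach, C., Estellers, V.: Contrastive learning for lifted networks. arXiv:1905.02507 (2019)

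\bibitem{Inn} Innocenti, F., Achour, E.M., Singh, R., Buckley, C.L.: Only strict saddles in the energy landscape of predictive coding networks? arXiv:2408.11979 (2024)

\bibitem{GRS} Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: COLT (2018)

\bibitem{TVS} Timor, N., Vardi, G., Shamir, O.: Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760 (2022)

\bibitem{BSJ} Bantzis, I., Simon, J.B., Jacot, A.: Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722 (2025)

\bibitem{DDFHP} Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G.: Nonlinear approximation and (deep) ReLU networks. Constr.\ Approx.\ \textbf{55}, 127--172 (2022)

\bibitem{LMQ} Lim, L.-H., Micha{\l}ek, M., Qi, Y.: Best $k$-layer neural network approximations. arXiv:1907.01507 (2019)

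\bibitem{DNPS} DeVore, R., Nowak, R.D., Parhi, R., Siegel, J.W.: Weighted variation spaces and approximation by shallow ReLU networks. arXiv:2307.15772 (2023)

\bibitem{LQWP} Liang, T., Qiao, D., Wang, Y.-X., Parhi, R.: Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. arXiv:2506.20779 (2025)

\bibitem{AB} Anthony, M., Bartlett, P.L.: Neural Network Learning: Theoretical Foundations. Cambridge University Press (1999)

\bibitem{Tel} Telgarsky, M.: Benefits of depth in neural networks. In: COLT (2016)

\end{thebibliography}

\end{document}
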